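# The Price of a Random Start: An Exact Limit for All Translation-Equivariant Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Couillet (2018) computed the test error of a linear classifier trained by least-squares gradient flow on a high-dimensional Gaussian mixture, and found that random initialization degrades it. We determine how much of this degradation a better optimizer can remove. We consider every translation-equivariant optimizer, a class that contains momentum methods, Adam and Newton's method without weight decay, and we allow unlimited computation. The best asymptotic test error in this class has a closed form and is attained by an explicit rational filter. For every nonzero initialization scale, it is strictly below the error of optimally stopped gradient flow and strictly above the Bayes error, even when the loss is strongly convex. Access to a fixed partition into mini-batches of size $n_0$ improves the squared alignment with the class mean by order $1/n_0$, up to a logarithmic factor.

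## 1. Introduction

Neural networks are trained from random weights, and the trained network often keeps a trace of them. Experiments show that the size of this trace depends strongly on the optimizer, the batch size and the use of weight decay (Das et al., 2026). This raises the question of which part of the damage comes from a poor choice of optimizer, and which part no optimizer can repair.

The effect of initialization has been computed for particular algorithms, notably in linear regression (Advani & Saxe, 2017) and in the kernel regime (Zhang et al., 2020). The closest work is that of Liao and Couillet (2018), who treat classes $\mathcal N(\pm\boldsymbol\mu,\mathbf I_p)$ with $\|\boldsymbol\mu\|^2=\rho$, $n$ samples and $p/n\to c$. They show that the error of gradient flow increases with the norm $\sigma$ of the initial weights. They also show that it is at least $Q(\sqrt{\Phi_0})$, where $Q$ is the Gaussian tail function and
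$$\Phi_0\equiv\frac{\rho^2}{\rho+c}.$$
More advanced optimizers and mini-batches are left there as future directions.

The value $Q(\sqrt{\Phi_0})$ is now known to be the Bayes error for balanced classes (Lelarge & Miolane, 2019), and strong weight decay approaches it (Mignacco et al., 2020). Bounds valid for all estimators, like this one or the minimax bounds of Buna et al. (2026), do not depend on $\sigma$. Stronger bounds have been obtained by restricting the algorithm, either through a compact symmetry group such as the rotations (Ng, 2004; Li et al., 2021; Abbe & Boix-Adserà, 2022), or through a limited number of full-batch queries on a worst-case loss (Amir et al., 2021).

In this article we use symmetry under *translations of the weights*. We show that the optimal error of translation-equivariant optimizers is exactly $Q(\sqrt\Phi)$, with
$$\boxed{\ \Phi=\frac{\rho\,(\rho-c\kappa)}{\rho+c}\ }\tag{1}$$
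Here $\kappa\in(0,1)$ solves $\kappa+1/\kappa=2+T$, and $T$ is the larger root of
$$\Big(T-\frac{(\rho-1)^2}{\rho}\Big)\Big(T-\frac{(\rho-c)^2}{c\rho}\Big)=\frac{\rho+c}{\rho\sigma^2}\,T.\tag{2}$$
To our knowledge, no bound stronger than the Bayes bound was known for this class. Ours requires neither a limit on the number of steps nor a linear-span assumption. It still holds when the optimizer knows $o(n)$ mini-batch losses exactly, and the order $o(n)$ is sharp. It also shows that gradient flow can be improved substantially: for small $\sigma$, its excess error is of order $\sigma$, whereas the unavoidable excess is of order $\sigma^2$.

*Notations*: Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. Limits of random quantities, including $o(1)$ terms, are in probability. The letter $C$ denotes positive constants that depend only on $(\rho,c,\sigma)$ and may change from line to line.

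Section 2 defines the problem and Section 3 collects the random matrix facts that we need. The main results are stated in Section 4, discussed in Section 5 and evaluated in Section 6. Section 7 concludes. All proofs are in the Supplementary Material.

## 2. Problem Statement

Let $\mathbf y\in\{\pm1\}^n$ be deterministic labels and let
$$\mathbf X=\boldsymbol\mu\mathbf y^\top+\mathbf Z\in\mathbb R^{p\times n},$$
where $\mathbf Z$ has i.i.d. $\mathcal N(0,1)$ entries. A weight vector $\mathbf w$ misclassifies a new datum with probability $Q(R(\mathbf w))$, where
$$R(\mathbf w)\equiv\boldsymbol\mu^\top\mathbf w/\|\mathbf w\|,\qquad R(\mathbf 0)\equiv0.$$

Fix a partition of the samples into $B\ge1$ batches $(\mathbf X_k,\mathbf y_k)$ of sizes $n_k$, and set
$$L_k(\mathbf w)=\frac1{2n}\|\mathbf y_k-\mathbf X_k^\top\mathbf w\|^2,\qquad L=\sum_{k=1}^BL_k.$$
Full-batch training is the case $B=1$.

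An *optimizer* is a measurable, possibly randomized map $\mathcal A$ from the functions $L_1,\dots,L_B$ and a starting point $\mathbf w_0$ to a weight vector. It may depend on $n,p,\rho,c,\sigma$. It is *translation-equivariant* if, for each value of its independent random seed and every $\mathbf v\in\mathbb R^p$,
$$\mathcal A\big((L_k(\cdot-\mathbf v))_k,\ \mathbf w_0+\mathbf v\big)=\mathcal A\big((L_k)_k,\ \mathbf w_0\big)+\mathbf v.$$
Equivalently, its output is $\mathbf w_0+\mathbf u$, where $\mathbf u$ depends only on the seed and on the functions $L_k(\mathbf w_0+\cdot)$.

The class contains gradient descent with any step sizes, momentum and conjugate gradient methods, Newton and quasi-Newton methods, Adam, sharpness-aware minimization and Langevin dynamics. These may be combined with averaging, line searches and loss-based stopping rules. Weight decay is excluded, because it uses the position of the origin. Our results measure the value of that information.

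**Assumption 1** (Growth Rate). As $n\to\infty$, $p/n\to c\in(0,\infty)$, and $\|\boldsymbol\mu\|^2=\rho>0$ is fixed.

**Assumption 2** (Initialization). The pair $(\boldsymbol\mu,\mathbf w_0)$ is independent of $\mathbf Z$, $\|\mathbf w_0\|\to\sigma>0$, and $\boldsymbol\mu^\top\mathbf w_0\to0$.

Assumption 2 covers the i.i.d. initializations of variance $\sigma^2/p$ used by Liao and Couillet.

## 3. Preliminaries

### 3.1. Two spectral measures

Throughout the article we write
$$\mathbf S=\tfrac1n\mathbf X\mathbf X^\top,\qquad \mathbf b=\tfrac1n\mathbf X\mathbf y,\qquad \mathbf g=\mathbf b-\mathbf S\mathbf w_0=-\nabla L(\mathbf w_0),$$
$$K=1+c/\rho,\qquad s=\sigma^2/c,\qquad \lambda=K(1+\rho),\qquad\lambda_\pm=(1\pm\sqrt c)^2.$$
Note that $\lambda\ge\lambda_+$. Define
$$\nu(dx)=\frac{\sqrt{(x-\lambda_-)^+(\lambda_+-x)^+}}{2\pi cx}dx+\Big(1-\frac1c\Big)^+\delta_0,$$
$$\eta(dx)=\frac{\sqrt{(x-\lambda_-)^+(\lambda_+-x)^+}}{2\pi(\lambda-x)}dx+\frac{(\rho^2-c)^+}{\rho}\delta_\lambda.$$

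The measure $\nu$ is the Marčenko–Pastur law, with mean $1$ and variance $c$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}d\nu$ satisfies
$$z=\frac1{1+cm(z)}-\frac1{m(z)}.\tag{3}$$
The measure $\eta$ was derived by Liao and Couillet. It has mass $\rho$ and Stieltjes transform $\rho m/(1+(\rho+c)m)$. Comparing the two definitions gives the identity
$$\sigma^2x\,\nu(dx)=s(\lambda-x)\,\eta(dx).\tag{4}$$

The following lemma restates their resolvent computations.

**Lemma 1.** *Under Assumptions 1 and 2, $\|\mathbf S\|\le\lambda+o(1)$. For every $f$ continuous on a neighborhood of $[0,\lambda]$,*
$$\boldsymbol\mu^\top f(\mathbf S)\mathbf b\to\int f\,d\eta,\qquad \mathbf b^\top f(\mathbf S)\mathbf b\to K\int f\,d\eta,\qquad \tfrac1p\operatorname{tr}f(\mathbf S)\to\int f\,d\nu,$$
$$\mathbf w_0^\top f(\mathbf S)\mathbf w_0\to\sigma^2\int f\,d\nu,\qquad \mathbf w_0^\top f(\mathbf S)\mathbf b\to0,\qquad \mathbf w_0^\top f(\mathbf S)\boldsymbol\mu\to0.$$

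### 3.2. Spectral filters

Each such function $h$ defines a translation-equivariant optimizer $\mathbf w_h=\mathbf w_0+h(\mathbf S)\mathbf g$. By Lemma 1, $R(\mathbf w_h)\to E(h)/\sqrt{V(h)}$, where
$$E(h)=\int h\,d\eta,\qquad V(h)=K\int h^2d\eta+\sigma^2\int(1-xh)^2d\nu.\tag{5}$$
Gradient flow at time $t$ corresponds to $h_t(x)=(1-e^{-tx})/x$. In that case (5) is the generalization formula of Liao and Couillet.

## 4. Optimal Generalization Performance

### 4.1. The lower bound

A lower bound must rule out optimizers that have $\boldsymbol\mu$ or $\mathbf w_0$ built in. We do so by symmetry.

**Assumption 3** (No Preferred Direction). For every orthogonal matrix $\mathbf O$, the pair $(\mathbf O\boldsymbol\mu,\mathbf O\mathbf w_0)$ has the same law as $(\boldsymbol\mu,\mathbf w_0)$.

The main example is a uniformly oriented $\boldsymbol\mu$ with an independent $\mathbf w_0\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_p/p)$. If the optimizer also commutes with rotations, Assumption 3 can be dropped, because a random rotation of the whole problem does not change the law of $R$.

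The optimizer must infer both $\boldsymbol\mu$ and its own starting point from the loss landscape. The relevant estimates turn out to be
$$\hat{\boldsymbol\mu}=D(\mathbf S)^{-1}\mathbf g,\qquad \hat{\mathbf w}=-s(\lambda\mathbf I-\mathbf S)\hat{\boldsymbol\mu},\qquad D(x)\equiv K+sx(\lambda-x).\tag{6}$$
Since $D\ge K$ on $[0,\lambda]$, they are well defined with probability tending to one. We prove that, for $B=o(n)$, no direction computed from the landscape correlates with $\boldsymbol\mu-\hat{\boldsymbol\mu}$ or with
$$\boldsymbol\xi\equiv\mathbf w_0-\hat{\mathbf w}.$$
Thus $\boldsymbol\xi$ is the part of the initialization that cannot be cancelled. This leads to our main theorem.

**Theorem 1** (Lower Bound). *Let Assumptions 1–3 hold and put $\beta=\limsup B/n$. Let $\mathbf w^{(1)},\dots,\mathbf w^{(N)}$ be outputs of translation-equivariant optimizers started at $\mathbf w_0$, with $\log N=o(n)$. Then*
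$$\max_{j\le N}R(\mathbf w^{(j)})^2\le\Phi+C\beta\log(e/\beta)+o(1),$$
*where the middle term is zero if $\beta=0$. In particular, if $B=o(n)$, all these outputs have test error at least $Q(\sqrt\Phi)-o(1)$.*

The maximum over $j$ lets an oracle choose the stopping time and the hyperparameters from subexponentially many candidates, using the true test error.

### 4.2. An optimal method

Set $M_j=\int x^jD(x)^{-1}d\nu$ and $a=KM_0/M_1$.

**Theorem 2** (Attainment). *Under Assumptions 1 and 2, the full-batch optimizer*
$$\mathbf w_*=\mathbf w_0+h_*(\mathbf S)\mathbf g,\qquad h_*(x)=\frac{a+s(\lambda-x)}{K+sx(\lambda-x)},$$
*satisfies $R(\mathbf w_*)\to\sqrt\Phi$.*

Equivalently, $\mathbf w_*=\mathbf w_0-\hat{\mathbf w}+a\hat{\boldsymbol\mu}$. The method subtracts its estimate of the starting point and adds a multiple of its estimate of the mean.

**Remark 1** (Gradients Suffice). The function $h_*$ is analytic near $[0,\lambda]$, so polynomials approximate it there at a geometric rate. Moreover, $\mathbf S\mathbf v=\nabla L(\mathbf w_0+\mathbf v)+\mathbf g$. By (5), $O(\log(1/\varepsilon))$ gradient evaluations therefore bring the limiting error within $\varepsilon$ of the optimum.

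### 4.3. Batches of bounded size

The condition $B=o(n)$ cannot be relaxed.

**Theorem 3** (Bounded Batches). *Let Assumptions 1 and 2 hold, and let all batches have the same fixed size $n_0\ge1$. There is a translation-equivariant optimizer with*
$$R(\mathbf w)\ge\sqrt{\Phi+\frac1{Cn_0}}-o(1),$$
*where $C$ does not depend on $n_0$.*

This optimizer corrects $\mathbf w_*$ by a combination of the initial batch gradients, weighted by the centered batch losses. Together, Theorems 1 and 3 place the largest possible gain over $\Phi$ between $1/(Cn_0)$ and $C\log(en_0)/n_0$.

## 5. Discussions

Since $\kappa>0$, we always have $\Phi<\Phi_0$. Sufficiently strong weight decay therefore beats every optimizer in Theorem 1 with $B=o(n)$. This holds even for $c<1$, where $L$ has a unique minimizer that does not depend on $\mathbf w_0$.

### 5.1. Comparison with early stopping

Let $\Phi_{\rm GF}=\sup_{t>0}E(h_t)^2/V(h_t)$ be the performance of optimally stopped gradient flow.

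**Proposition 1.** *For all $\rho,c,\sigma>0$, one has $\Phi_{\rm GF}<\Phi$. As $\sigma\to0$, with $\tau=\sigma\sqrt{c/(\rho+c)}$,*
$$\Phi_{\rm GF}=\Phi_0\big(1-\tau+o(\tau)\big),\qquad\Phi=\Phi_0\big(1-\tau^2+O(\tau^4)\big).$$
*If $c>1$, then $\Phi_{\rm GF}\to0$ as $\sigma\to\infty$.*

To leading order in $\sigma$, the unavoidable relative loss is thus the square of the loss of gradient flow.

**Remark 2** (One Large Step). A single gradient step of size one corresponds to $h\equiv1$ and gives $E^2/V=\rho^2/(\rho+c+c\sigma^2)$. Liao and Couillet obtained this value by maximizing a short-time Taylor approximation of the flow. By Proposition 1, the flow itself falls short of it for small $\sigma$, while the single step is optimal up to $O(\sigma^4)$.

### 5.2. As $\sigma\to\infty$: four phases

By (2), $T$ decreases with $\sigma$ to the larger of the two constants on the left-hand side. Hence $\kappa$ increases to $\min(\rho,1/\rho,\rho/c,c/\rho)$, and $\Phi$ decreases to the following limit.

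| | $\rho\le\sqrt c$ | $\rho\ge\sqrt c$ |
|---|---|---|
| $c\le1$ | $\dfrac{\rho^2(1-c)}{\rho+c}$ | $\rho-c$ |
| $c\ge1$ | $0$ | $\dfrac{\rho^2-c}{\rho+c}$ |

The upper left entry is the performance of the least-squares solution, so in that phase nothing improves on training to convergence. The lower right entry is the performance of the top eigenvector of $\mathbf S$. In the lower left phase every optimizer in the class is reduced to guessing, although $\Phi_0>0$.

### 5.3. The case of large $c$

As $c\to\infty$ with $\rho$ and $\sigma$ fixed, (2) gives $c\kappa\to\rho\sigma^2/(1+\sigma^2)$. Hence
$$\Phi\sim\frac{\rho^2}{(1+\sigma^2)c},\qquad\text{whereas}\qquad\Phi_0\sim\frac{\rho^2}c.$$
In this regime, a random start multiplies the required sample size by $1+\sigma^2$.

## 6. Numerical Illustration

We evaluate (1) in the setting of Figure 3 of Liao and Couillet, where $\rho=4$, $c=1/2$ and the Bayes error is $2.97\%$. The first row is taken from that figure. The second comes from the formula, not from simulation.

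| $\sigma^2$ | $0.01$ | $0.1$ | $1$ |
|---|---|---|---|
| Optimally stopped gradient flow | $3.39\%$ | $4.84\%$ | $7.81\%$ |
| Best translation-equivariant optimizer | $2.97\%$ | $3.01\%$ | $3.05\%$ |

Here almost all of the degradation is avoidable. The situation is different for $\rho=4$, $c=16$ and $\sigma^2=1$, where the optimal error is $23.9\%$ and the Bayes error is $18.6\%$.

## 7. Conclusion

We have computed the exact cost of random initialization in the Liao–Couillet model, over all translation-equivariant optimizers with full or large batches. Early stopping never reaches this optimum, and a simple rational filter does.

The proof uses the quadratic loss and the isotropy of the noise. Overlapping or reshuffled batches are covered only through the partition that they generate, so we obtain no useful bound when that partition consists of single samples. We also leave open whether the logarithm in Theorem 1 is necessary.

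---

# Supplementary Material

## A. Proofs

### A.1. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Write $\mathbf S=\mathbf W+\mathbf b\mathbf b^\top$, with $\mathbf W=\frac1n\mathbf Z(\mathbf I-\mathbf y\mathbf y^\top/n)\mathbf Z^\top$. The Wishart matrix $\mathbf W$ is rotation invariant and independent of $(\boldsymbol\mu,\mathbf b,\mathbf w_0)$. Also $\boldsymbol\mu^\top\mathbf b\to\rho$, $\|\mathbf b\|^2\to\rho+c$ and $\mathbf w_0^\top\mathbf b\to0$.

By the rank-one perturbation theorem of Benaych-Georges and Nadakuditi (2011), $\|\mathbf S\|$ tends to $\lambda$ if $\rho>\sqrt c$, and to $\lambda_+$ otherwise. The empirical spectral law of $\mathbf S$ tends to $\nu$ by interlacing.

For $\mathbf u,\mathbf v\in\{\boldsymbol\mu,\mathbf b,\mathbf w_0\}$ and nonreal $z$, rotation invariance gives $\mathbf u^\top(\mathbf W-z\mathbf I)^{-1}\mathbf v=m(z)\mathbf u^\top\mathbf v+o(1)$. The Sherman–Morrison formula then gives
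$$\mathbf u^\top(\mathbf S-z\mathbf I)^{-1}\mathbf v=m\,\mathbf u^\top\mathbf v-\frac{m^2(\mathbf u^\top\mathbf b)(\mathbf b^\top\mathbf v)}{1+(\rho+c)m}+o(1).$$
This proves the stated limits for $f(x)=1/(x-z)$. Uniform approximation extends them to continuous $f$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, for $f$ as in Lemma 1,*
$$\mathbf g^\top f(\mathbf S)\mathbf g\to\int fD\,d\eta,\qquad\boldsymbol\mu^\top f(\mathbf S)\mathbf g\to\int f\,d\eta,\qquad\boldsymbol\xi^\top f(\mathbf S)\mathbf g\to0.\tag{7}$$
*Moreover, with $A\equiv\int D^{-1}d\eta=(\rho-\sigma^2M_2)/K$,*
$$\|\hat{\boldsymbol\mu}\|^2\to A,\quad\boldsymbol\mu^\top\hat{\boldsymbol\mu}\to A,\quad\boldsymbol\xi^\top\hat{\boldsymbol\mu}\to0,\quad\boldsymbol\mu^\top\boldsymbol\xi\to\sigma^2M_1,\quad\|\boldsymbol\xi\|^2\to\sigma^2KM_0.\tag{8}$$

*Proof.* By (4), $K\eta+\sigma^2x^2\nu=D\eta$. Together with Lemma 1, this gives the first two limits in (7). Dividing the same identity by $D$ and integrating gives the formula for $A$.

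By (4) again, both $\mathbf w_0^\top f(\mathbf S)\mathbf g$ and $\hat{\mathbf w}^\top f(\mathbf S)\mathbf g$ tend to $-s\int(\lambda-x)f\,d\eta$. This completes (7), and the first three limits in (8) follow. Finally,
$$\boldsymbol\mu^\top\boldsymbol\xi\to\int\frac{s(\lambda-x)}Dd\eta=\sigma^2M_1,$$
$$\|\boldsymbol\xi\|^2=\boldsymbol\xi^\top\mathbf w_0+o(1)\to\sigma^2\int\Big(1-\frac{sx(\lambda-x)}D\Big)d\nu=\sigma^2KM_0.\qquad∎$$

In Section A.2 we prove the deterministic identity
$$A+\frac{\sigma^2M_1^2}{KM_0}=\Phi.\tag{9}$$

*Proof of Theorem 2.* We have $\mathbf w_*/a=\hat{\boldsymbol\mu}+\boldsymbol\xi/a$. By (8) and (9), both $\boldsymbol\mu^\top\mathbf w_*/a$ and $\|\mathbf w_*/a\|^2$ tend to $\Phi>0$. ∎

### A.2. Derivation of the closed form

The left-hand side of (9) equals $[\rho-\sigma^2(M_2-M_1^2/M_0)]/K$. It therefore suffices to prove that $M_2-M_1^2/M_0=\kappa/s$.

Let $z_-<0$ and $z_+>\lambda$ be the roots of $D$. Put $\Delta=z_+-z_-$ and $m_\pm=m(z_\pm)$, so that $m_->0>m_+$. The partial fraction expansion
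$$\frac1{D(x)}=\frac1{s\Delta}\Big(\frac1{x-z_-}-\frac1{x-z_+}\Big)$$
gives, for real $u$,
$$\int\frac{(x-u)^2}{D}d\nu=\frac{-\Delta+(z_--u)^2m_--(z_+-u)^2m_+}{s\Delta}.$$
Minimizing both sides over $u$ yields
$$M_2-\frac{M_1^2}{M_0}=\frac1s\Big(\frac{\Delta}{1/m_--1/m_+}-1\Big).\tag{10}$$

Set $q=-\sqrt c\,m/(1+cm)$. Then $-1/m=c+\sqrt c/q$, and (3) becomes
$$z=1+c+\sqrt c\,(q+1/q).$$
On $(-\infty,0)\cup(\lambda_+,\infty)$, the function $q$ vanishes at infinity and cannot equal $\pm1$. Its values at $z_\pm$ therefore satisfy $-1<q_-<0<q_+<1$.

Put $\kappa'=-q_+q_-\in(0,1)$. Then
$$\Delta=\sqrt c\Big(\frac1{q_+}-\frac1{q_-}\Big)(1+\kappa')=\Big(\frac1{m_-}-\frac1{m_+}\Big)(1+\kappa').$$
So (10) equals $\kappa'/s$, and it remains to show that $\kappa'=\kappa$.

Let $T'=(1-\kappa')^2/\kappa'$, $T''=(q_++q_-)^2/\kappa'$ and $P_\pm=z_\pm-1-c$. Substituting $P_\pm=\sqrt c(q_\pm+1/q_\pm)$ gives
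$$(P_++P_-)^2=cT'T'',\qquad P_+P_-=-c(T'+T''+4).$$
On the other hand, $z_++z_-=\lambda$ and $z_+z_-=-K/s$ give
$$P_++P_-=\frac{(\rho-1)(\rho-c)}\rho,\qquad P_+P_-=-\frac{cK}{\sigma^2}-(1+c)\Big(\rho+\frac c\rho\Big).$$
With $T_1=(\rho-1)^2/\rho$ and $T_2=(\rho-c)^2/(c\rho)$, it follows that
$$T'T''=T_1T_2,\qquad T'+T''=T_1+T_2+K/\sigma^2.$$
Thus $T'$ and $T''$ are the two roots of (2). Since $T'-T''=(1-q_+^2)(1-q_-^2)/\kappa'>0$, we get $T'=T$ and $\kappa'=\kappa$. ∎

### A.3. Proof of Theorem 1

We reveal extra information to the optimizer, compare the resulting model with a Gaussian one, and identify the posterior in that model. Two classical ideas are used. Step 2 obtains a density by averaging an $L^2$ norm, as in Kaufman (1968). Step 3 replaces norm constraints by quadratic weights, as in the spherical model of Berlin and Kac (1952).

Let $\delta_0\le\min(1,c/4)$ be a small positive constant, chosen in Step 4. If $\beta\ge\delta_0$, the theorem follows from $R^2\le\rho$. Otherwise fix $\delta\in(\beta,\delta_0)$, so that $B\le\delta n$ for large $n$, and put
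$$\Lambda=\delta\log(e/\delta).$$
The constants $C$ do not depend on $\delta$. We write $\varphi_v$ for the density of $\mathcal N(\mathbf 0,v\mathbf I)$ in the appropriate dimension.

**Step 1: spherical labels.** Replace each $(\mathbf X_k,\mathbf y_k)$ by $(\mathbf X_k\mathbf O_k,\mathbf O_k^\top\mathbf y_k)$, where the $\mathbf O_k$ are independent Haar orthogonal matrices. This changes none of $L_k$, $\mathbf S$, $\mathbf b$ and $\mathbf g$. We may thus assume that the $\mathbf y_k$ are independent, uniform on the spheres of radii $\sqrt{n_k}$, and independent of $(\boldsymbol\mu,\mathbf w_0,\mathbf Z)$.

Let $\mathbf r=\mathbf y-\mathbf X^\top\mathbf w_0$. Then
$$L_k(\mathbf w_0+\mathbf u)=\tfrac1{2n}\|\mathbf r_k-\mathbf X_k^\top\mathbf u\|^2,\qquad\mathbf g=\tfrac1n\mathbf X\mathbf r.$$
Fix the seeds; all bounds below are uniform in them. Each $\mathbf u_j=\mathbf w^{(j)}-\mathbf w_0$ is then a function of $(\mathbf X,\mathbf r)$, and so are $\hat{\boldsymbol\mu}$ and $\hat{\mathbf w}$.

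**Step 2: comparison with a Gaussian model.** For $\boldsymbol\mu',\mathbf w'\in\mathbb R^p$, set $\mathbf y'=\mathbf r+\mathbf X^\top\mathbf w'$ and define the probability density
$$F(\boldsymbol\mu',\mathbf w',\mathbf X,\mathbf r)=\varphi_{\rho/(cn)}(\boldsymbol\mu')\,\varphi_{s/n}(\mathbf w')\,\varphi_1(\mathbf y')\,\varphi_1(\mathbf X-\boldsymbol\mu'\mathbf y'^\top).$$
The law of $(\boldsymbol\mu,\mathbf w_0,\mathbf X,\mathbf r)$ is singular with respect to $F$, because of the exact norm constraints. The next lemma removes the singularity by perturbing only the hidden variables.

**Lemma 3.** *On an extension of the probability space, there are random vectors $\boldsymbol\mu',\mathbf w'$ and an event $\mathcal E$ with $\mathrm P(\mathcal E)\to1$, such that on $\mathcal E$*
$$\|\boldsymbol\mu'-\boldsymbol\mu\|+\|\mathbf w'-\mathbf w_0\|+n^{-1/2}\|\mathbf y'-\mathbf y\|\le C\delta.\tag{11}$$
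*Moreover, for large $n$ and every measurable set $\mathcal U$,*
$$\mathrm P\big(\mathcal E,\ (\boldsymbol\mu',\mathbf w',\mathbf X,\mathbf r)\in\mathcal U\big)\le e^{C\Lambda n}\int_{\mathcal U}F.\tag{12}$$

*Proof.* *Construction.* Put $\mathbf e=\boldsymbol\mu/\sqrt\rho$ and write $\mathbf w_0=\alpha\mathbf e+\ell\boldsymbol\omega$, where $\ell\ge0$ and $\boldsymbol\omega$ is a unit vector orthogonal to $\mathbf e$, chosen uniformly if $\ell=0$. By Assumption 3, $(\mathbf e,\boldsymbol\omega)$ is a uniform orthonormal pair, independent of $(\alpha,\ell)$. By Assumption 2, $\alpha\to0$ and $\ell\to\sigma$.

Draw $\boldsymbol\omega'$ uniformly from the unit vectors of $\mathbf e^\perp$ within distance $\delta$ of $\boldsymbol\omega$. Then $(\mathbf e,\boldsymbol\omega')$ is again a uniform orthonormal pair. Given this pair, $\boldsymbol\omega$ is uniform on the cap of radius $\delta$ around $\boldsymbol\omega'$.

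Independently, draw $\alpha'\sim\mathcal N(0,s/n)$ and positive $\ell',\varrho$ with $\ell'^2\sim\frac sn\chi^2_{p-1}$ and $\varrho^2\sim\frac\rho{cn}\chi^2_p$. Set
$$\boldsymbol\mu'=\varrho\,\mathbf e,\qquad\mathbf w'=\alpha'\mathbf e+\ell'\boldsymbol\omega'.$$
These vectors are independent, with densities $\varphi_{\rho/(cn)}$ and $\varphi_{s/n}$. With probability tending to one, $\|\mathbf X\|\le C\sqrt n$ and (11) holds, because $\mathbf y'-\mathbf y=\mathbf X^\top(\mathbf w'-\mathbf w_0)$.

*Two estimates on spheres.* On a sphere of radius $r$ in $\mathbb R^d$, $d\ge2$, the area element at Euclidean distance $u$ from a pole is
$$|\mathbb S^{d-2}|\,u^{d-2}\big(1-u^2/(4r^2)\big)^{(d-3)/2}du.\tag{13}$$
A cap of radius $u$ therefore has area at most $\pi/2$ times the volume of a ball of radius $u$ in $\mathbb R^{d-1}$. For $d=2$, this follows by comparing arcs with chords.

Consequently, the integral over the sphere of $\varphi_{t^2}$, centered at a point of the sphere, is at most $C/t$. By Stirling's formula, the sphere of radius $\sqrt d$ has area at least $(2\pi e)^{d/2}/C$. Thus, for an independent copy $\tilde{\mathbf y}$ of $\mathbf y$,
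$$\mathrm E\,\varphi_{t^2}(\mathbf y_k-\tilde{\mathbf y}_k)\le(C/t)(2\pi e)^{-n_k/2}.$$
This also holds trivially for $n_k=1$. Multiplying over the batches gives
$$\mathrm E\,\varphi_{t^2}(\mathbf y-\tilde{\mathbf y})\le(C/t)^B(2\pi e)^{-n/2}\qquad\text{for all }t>0.\tag{14}$$

Next, let $\boldsymbol\omega,\tilde{\boldsymbol\omega}$ be independent and uniform on a cap of radius $\delta$ in the unit sphere of $\mathbf e^\perp$. By (13), $\mathrm P(\|\boldsymbol\omega-\tilde{\boldsymbol\omega}\|\le u)\le(2u/\delta)^{p-2}$. Since $B\le(p-2)/2$ for large $n$,
$$\mathrm E\|\boldsymbol\omega-\tilde{\boldsymbol\omega}\|^{-B}\le2(2/\delta)^B.\tag{15}$$

*A density for the residual.* Condition on $\mathcal H=(\boldsymbol\mu',\mathbf w',\alpha,\ell)$, with $\ell\ge\sigma/2$. Note that $\mathcal H$ determines $\mathbf e$, $\boldsymbol\mu$ and $\boldsymbol\omega'$. Let
$$\mathbf X_\perp=(\mathbf I-\mathbf e\mathbf e^\top)\mathbf X=(\mathbf I-\mathbf e\mathbf e^\top)\mathbf Z,\qquad\boldsymbol\zeta=\mathbf r+\alpha\mathbf X^\top\mathbf e=\mathbf y-\ell\,\mathbf X_\perp^\top\boldsymbol\omega.$$
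Given $\mathcal H$, the variables $\mathbf y$, $\boldsymbol\omega$ and $\mathbf X_\perp$ are independent.

Let $\psi$ be the characteristic function of $\boldsymbol\zeta$ given $(\mathcal H,\mathbf X_\perp)$, and let $\tilde{\boldsymbol\zeta}=\tilde{\mathbf y}-\ell\mathbf X_\perp^\top\tilde{\boldsymbol\omega}$ be a conditionally independent copy. Given the other variables, $\mathbf X_\perp^\top(\boldsymbol\omega-\tilde{\boldsymbol\omega})$ has law $\mathcal N(\mathbf 0,\|\boldsymbol\omega-\tilde{\boldsymbol\omega}\|^2\mathbf I_n)$. For $v>0$, with expectations conditional on $\mathcal H$, (14) and (15) give
$$\begin{aligned}\mathrm E\int|\psi(\mathbf x)|^2e^{-v\|\mathbf x\|^2/2}\frac{d\mathbf x}{(2\pi)^n}&=\mathrm E\,\varphi_v(\boldsymbol\zeta-\tilde{\boldsymbol\zeta})\\&=\mathrm E\,\varphi_{v+\ell^2\|\boldsymbol\omega-\tilde{\boldsymbol\omega}\|^2}(\mathbf y-\tilde{\mathbf y})\\&\le(C/\delta)^B(2\pi e)^{-n/2}\equiv\Gamma.\end{aligned}$$

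Let $v\downarrow0$. By monotone convergence and Plancherel's theorem, $\boldsymbol\zeta$ almost surely has a conditional density $f=f_{\mathcal H,\mathbf X_\perp}$, and
$$\mathrm Ef(\boldsymbol\zeta)=\mathrm E\int f^2\le\Gamma.$$
By Markov's inequality, $f(\boldsymbol\zeta)\le n\Gamma$ with conditional probability at least $1-1/n$.

*Change of measure.* Let $\mathcal E$ be the event that $\ell\ge\sigma/2$, $\|\mathbf X\|\le C\sqrt n$, $f(\boldsymbol\zeta)\le n\Gamma$ and (11) holds. Then $\mathrm P(\mathcal E)\to1$. On $\mathcal E$ we have $\|\mathbf y'\|^2\le(1+C\delta)n$, so for large $n$
$$f(\boldsymbol\zeta)\le e^{C\Lambda n}\varphi_1(\mathbf y').\tag{16}$$
Also on $\mathcal E$,
$$\log\frac{\varphi_1(\mathbf X-\boldsymbol\mu\mathbf y^\top)}{\varphi_1(\mathbf X-\boldsymbol\mu'\mathbf y'^\top)}=\boldsymbol\mu^\top\mathbf X\mathbf y-\boldsymbol\mu'^\top\mathbf X\mathbf y'+\frac{\|\boldsymbol\mu'\|^2\|\mathbf y'\|^2-\rho n}2\le C\delta n.$$

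Given $(\mathcal H,\mathbf y,\boldsymbol\omega)$, the matrix $\mathbf X$ has density $\varphi_1(\mathbf X-\boldsymbol\mu\mathbf y^\top)$. The probability in (12), conditional on $\mathcal H$, is therefore at most
$$e^{C\delta n}\int\mathrm E_{\mathbf y,\boldsymbol\omega}\Big[\varphi_1(\mathbf X-\boldsymbol\mu'\mathbf y'^\top)\,\mathbf 1_{\mathcal U}\,\mathbf 1_{\{(16)\text{ holds}\}}\Big]d\mathbf X.$$
For fixed $\mathcal H$ and $\mathbf X$, the bracket depends on $(\mathbf y,\boldsymbol\omega)$ only through $\mathbf r$. Under $\mathrm E_{\mathbf y,\boldsymbol\omega}$, this vector has density $f(\mathbf r+\alpha\mathbf X^\top\mathbf e)$. By (16), the last display is at most
$$e^{C\Lambda n}\iint\varphi_1(\mathbf X-\boldsymbol\mu'\mathbf y'^\top)\,\varphi_1(\mathbf y')\,\mathbf 1_{\mathcal U}\,d\mathbf r\,d\mathbf X.$$
Averaging over $\mathcal H$ proves (12). ∎

**Step 3: a Gaussian posterior.** For fixed $(\mathbf X,\mathbf r)$, the only term of degree above two in $\log F$ is $-\frac12\|\boldsymbol\mu'\|^2\|\mathbf y'\|^2$. We cancel it with
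$$\Theta=\tfrac12\big(\|\boldsymbol\mu'\|^2-\rho\big)\big(\|\mathbf y'\|^2-n\big).$$
By (11), $|\Theta|\le C\delta n$ on $\mathcal E$. Up to a function of $(\mathbf X,\mathbf r)$,
$$-2\log(Fe^\Theta)=nK\|\boldsymbol\mu'\|^2+\frac ns\|\mathbf w'\|^2+(1+\rho)\|\mathbf y'\|^2-2\boldsymbol\mu'^\top\mathbf X\mathbf y'.$$

Substitute $\mathbf X\mathbf y'=n(\mathbf g+\mathbf S\mathbf w')$, $\|\mathbf y'\|^2=\|\mathbf r\|^2+2n\mathbf g^\top\mathbf w'+n\mathbf w'^\top\mathbf S\mathbf w'$ and $1+\rho=\lambda/K$. After completing squares, the right-hand side becomes, again up to a function of $(\mathbf X,\mathbf r)$,
$$nK\Big\|\boldsymbol\mu'-\frac{\mathbf g+\mathbf S\mathbf w'}K\Big\|^2+\frac n{sK}(\mathbf w'-\hat{\mathbf w})^\top D(\mathbf S)(\mathbf w'-\hat{\mathbf w}).$$

Choose $\lambda'>\lambda$ with $D\ge K/2$ on $[0,\lambda']$. When $\|\mathbf S\|\le\lambda'$, we can write
$$Fe^\Theta=J(\mathbf X,\mathbf r)\,G_{\mathbf X,\mathbf r}(\boldsymbol\mu',\mathbf w'),$$
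where $G_{\mathbf X,\mathbf r}$ is a Gaussian probability density whose covariance has norm at most $C/n$. Its mean is $(\hat{\boldsymbol\mu},\hat{\mathbf w})$, because $\mathbf g+\mathbf S\hat{\mathbf w}=K\hat{\boldsymbol\mu}$.

We now bound the mass of $J$. Under the true law of $(\mathbf X,\mathbf r)$, Lemmas 1 and 2 give
$$\mathrm E_G\|\boldsymbol\mu'\|^2=\|\hat{\boldsymbol\mu}\|^2+\frac{s\operatorname{tr}(\mathbf S^2D(\mathbf S)^{-1})+p}{Kn}\ \to\ A+\frac{\sigma^2M_2+c}K=\rho.$$
Hence $(\mathbf X,\mathbf r)$ belongs, with probability tending to one, to the set
$$\Omega=\Big\{\|\mathbf S\|\le\lambda',\ \ \|\mathbf r\|\le C\sqrt n,\ \ \big|\mathrm E_G\|\boldsymbol\mu'\|^2-\rho\big|\le\delta\Big\}.$$

Uniformly on $\Omega$, we have $\operatorname{Var}_G\|\boldsymbol\mu'\|^2\le C/n$ and $\mathrm E_G\|\mathbf y'\|^2\le Cn$. The Chebyshev and Markov inequalities give $G_{\mathbf X,\mathbf r}(\Theta\le C\delta n)\ge1/2$ for large $n$. Since $F$ is a probability density,
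$$\int_\Omega J\le2\int Fe^\Theta\,\mathbf 1_{\{\Theta\le C\delta n\}}\le2e^{C\delta n}.$$

Apply (12) to the part of $\mathcal U$ on which $(\mathbf X,\mathbf r)\in\Omega$ and $\Theta\ge-C\delta n$. On that part, $F\le e^{C\delta n}JG$. We obtain
$$\mathrm P\big(\mathcal E,\ (\mathbf X,\mathbf r)\in\Omega,\ (\boldsymbol\mu',\mathbf w',\mathbf X,\mathbf r)\in\mathcal U\big)\le e^{C\Lambda n}\sup_{\Omega}G_{\mathbf X,\mathbf r}(\mathcal U_{\mathbf X,\mathbf r}),\tag{17}$$
where $\mathcal U_{\mathbf X,\mathbf r}$ is the section of $\mathcal U$ at $(\mathbf X,\mathbf r)$.

**Step 4: conclusion.** Choose unit vectors $\mathbf v_j\perp\hat{\boldsymbol\mu}$, measurable in $(\mathbf X,\mathbf r)$, such that $\mathbf u_j+\hat{\mathbf w}\in\operatorname{span}(\hat{\boldsymbol\mu},\mathbf v_j)$. Then
$$\mathbf w^{(j)}=\boldsymbol\xi+\hat{\mathbf w}+\mathbf u_j\in\operatorname{span}(\boldsymbol\xi,\hat{\boldsymbol\mu},\mathbf v_j).$$

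On $\Omega$, a Gaussian tail bound gives
$$G_{\mathbf X,\mathbf r}\Big(\max_j\big\{|\mathbf v_j^\top(\boldsymbol\mu'-\hat{\boldsymbol\mu})|+|\mathbf v_j^\top(\mathbf w'-\hat{\mathbf w})|\big\}>\varepsilon\Big)\le4Ne^{-n\varepsilon^2/C}.$$
Take $\varepsilon$ to be a large constant multiple of $\sqrt\Lambda$, so that the corresponding probability in (17) tends to zero. Using (11), we find that with probability tending to one
$$\max_j\big\{|\mathbf v_j^\top\boldsymbol\mu|+|\mathbf v_j^\top\boldsymbol\xi|\big\}\le C\sqrt\Lambda.\tag{18}$$

Let $\boldsymbol\Pi$ be the orthogonal projection onto $\operatorname{span}(\boldsymbol\xi,\hat{\boldsymbol\mu})$. By (8), the Gram matrix of these two vectors has an invertible diagonal limit. Hence (18) gives $\|\boldsymbol\Pi\mathbf v_j\|\le C\sqrt\Lambda$, which is at most $1/2$ if $\delta_0$ is small enough. Also $\|\boldsymbol\Pi\boldsymbol\mu\|^2\to\Phi$, by (8) and (9).

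The quantity $R(\mathbf w^{(j)})^2$ is at most the squared norm of the projection of $\boldsymbol\mu$ onto $\operatorname{span}(\boldsymbol\xi,\hat{\boldsymbol\mu},\mathbf v_j)$. So, uniformly in $j$,
$$R(\mathbf w^{(j)})^2\le\|\boldsymbol\Pi\boldsymbol\mu\|^2+\frac{\big(\boldsymbol\mu^\top(\mathbf I-\boldsymbol\Pi)\mathbf v_j\big)^2}{\|(\mathbf I-\boldsymbol\Pi)\mathbf v_j\|^2}\le\Phi+C\Lambda+o(1).$$
Letting $\delta\downarrow\beta$ proves the theorem. ∎

### A.4. Proof of Theorem 3

We return to deterministic labels and keep $\mathbf r=\mathbf y-\mathbf X^\top\mathbf w_0$. Let $\boldsymbol\psi\in\mathbb R^n$ have blocks
$$\boldsymbol\psi_k=\big(\|\mathbf r_k\|^2-n_0(1+\sigma^2)\big)\mathbf r_k,$$
and set
$$\tilde{\mathbf g}=\tfrac1n\mathbf X\boldsymbol\psi=-\sum_k\big(2nL_k(\mathbf w_0)-n_0(1+\sigma^2)\big)\nabla L_k(\mathbf w_0).$$
For every constant $\varepsilon$, the optimizer $\mathbf w=\mathbf w_*-a\varepsilon\tilde{\mathbf g}$ is translation-equivariant.

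Given $(\boldsymbol\mu,\mathbf w_0)$, the blocks $\mathbf r_k$ are independent, with laws $\mathcal N((1-\boldsymbol\mu^\top\mathbf w_0)\mathbf y_k,\|\mathbf w_0\|^2\mathbf I)$. Under the limiting law $\mathcal N(\mathbf y_k,\sigma^2\mathbf I)$, the variable $\|\mathbf r_k\|^2$ has mean $n_0(1+\sigma^2)$, variance $n_0(4\sigma^2+2\sigma^4)$ and fourth central moment at most $Cn_0^2$. Its covariance with $\mathbf y_k^\top\mathbf r_k$ is $2n_0\sigma^2$. The law of large numbers therefore gives
$$\frac{\mathbf y^\top\mathbf r}n\to1,\quad\frac{\|\mathbf r\|^2}n\to1+\sigma^2,\quad\frac{\mathbf y^\top\boldsymbol\psi}n\to2\sigma^2,\quad\frac{\mathbf r^\top\boldsymbol\psi}n\to4\sigma^2+2\sigma^4.\tag{19}$$
With the Cauchy–Schwarz inequality, it also gives $\|\tilde{\mathbf g}\|^2\le\|\mathbf S\|\|\boldsymbol\psi\|^2/n\le Cn_0+o(1)$.

Let $\mathbf d=\boldsymbol\mu-\mathbf w_*/a$. The proof of Theorem 2 shows that $\|\mathbf d\|^2\to\rho-\Phi$, and (7) shows that $\mathbf d^\top\mathbf g\to0$. By Lemma 1, $\mathbf b^\top\mathbf w_*=K\boldsymbol\mu^\top\mathbf w_*+o(1)$, so
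$$\mathbf d^\top\mathbf b\to\rho-K\Phi=c\kappa.$$
The numbers $\mathbf d^\top\mathbf g$ and $\mathbf d^\top\mathbf b$ are the inner products of $\mathbf X^\top\mathbf d$ with $\mathbf r/n$ and $\mathbf y/n$. By (19), the projection of $\mathbf X^\top\mathbf d$ onto $\operatorname{span}(\mathbf y,\mathbf r)$ is therefore
$$\frac{c\kappa}{\sigma^2}\big((1+\sigma^2)\mathbf y-\mathbf r\big),$$
up to a vector of norm $o(\sqrt n)$.

Condition on $(\boldsymbol\mu,\mathbf w_0,\mathbf r)$, which fixes $\boldsymbol\psi$. Since $\mathbf Z^\top\mathbf w_0\in\operatorname{span}(\mathbf y,\mathbf r)$, the conditional law of $\mathbf X$ is invariant under right multiplication by orthogonal matrices that fix $\mathbf y$ and $\mathbf r$. These matrices leave $\mathbf S$, $\mathbf b$ and $\mathbf d$ unchanged.

The remaining component of $\mathbf X^\top\mathbf d$ thus has a uniformly random direction in $\operatorname{span}(\mathbf y,\mathbf r)^\perp$. Its norm and that of $\boldsymbol\psi$ are $O(\sqrt n)$, so their inner product is $o(n)$. Using (19) again,
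$$\mathbf d^\top\tilde{\mathbf g}\to\frac{c\kappa}{\sigma^2}\big(2\sigma^2(1+\sigma^2)-4\sigma^2-2\sigma^4\big)=-2c\kappa.$$

It follows that
$$\|\boldsymbol\mu-\mathbf w/a\|^2=\|\mathbf d+\varepsilon\tilde{\mathbf g}\|^2\le\rho-\Phi-4c\kappa\varepsilon+Cn_0\varepsilon^2+o(1).$$
For $\varepsilon=2c\kappa/(Cn_0)$, the right-hand side is $\rho-\Phi-4c^2\kappa^2/(Cn_0)+o(1)$. This is below $\rho$, which forces $R(\mathbf w)>0$. The inequality $R(\mathbf w)^2\ge\rho-\|\boldsymbol\mu-\mathbf w/a\|^2$ completes the proof. ∎

### A.5. Proof of Proposition 1

*Strict inequality.* For a filter $h$, put $\tilde h=h-s(\lambda-x)/D$, so that $\mathbf w_h=\boldsymbol\xi+\tilde h(\mathbf S)\mathbf g$. By Lemma 2,
$$E(h)=\sigma^2M_1+\int\tilde h\,d\eta,\qquad V(h)=\sigma^2KM_0+\int\tilde h^2D\,d\eta.$$
The Cauchy–Schwarz inequality and (9) give $E^2\le\Phi V$, with equality only if $h=h_*$ holds $\eta$-almost everywhere.

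For $0<t<\infty$, the entire function $h_t$ is not rational, so the inequality is strict. As $t\to0$, $E^2/V\to0$. For $t\to\infty$ there are two cases.

- If $c\ne1$, then $h_t\to1/x$ uniformly on the support of $\eta$. The inequality stays strict in the limit, because $h_*(x)=1/x$ only at $x=K/a$.
- If $c=1$, then $\int x^{-1}d\eta<\infty=\int x^{-2}d\eta$, so $E^2/V\to0$.

By continuity in $t$, we conclude that $\Phi_{\rm GF}<\Phi$.

*Small $\sigma$.* Equation (2) gives $\kappa=\sigma^2/K+O(\sigma^4)$, which yields the expansion of $\Phi$. For the flow, (5) gives
$$\frac{\Phi_0V(h_t)}{E(h_t)^2}=1+U(t)+\sigma^2H(t),$$
where
$$U(t)=\frac{\rho\int h_t^2d\eta}{(\int h_t\,d\eta)^2}-1,\qquad H(t)=\frac{\Phi_0\int e^{-2tx}d\nu}{(\int h_t\,d\eta)^2}.$$

By (4), $\int(\lambda-x)d\eta=c$ and $\int(\lambda-x)^2d\eta=c(\rho+c/\rho)$. The probability measure $\eta/\rho$ thus has variance $c$. Since $h_t=t-t^2x/2+O(t^3)$, as $t\to0$ we have
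$$U(t)\sim\frac{ct^2}4,\qquad H(t)\sim\frac1{(\rho+c)t^2}.$$

The function $U$ is continuous and positive, and its limit at infinity is positive or infinite. It is therefore bounded away from zero on every interval $[t_0,\infty)$ with $t_0>0$, so near-minimizing times tend to zero with $\sigma$. Minimizing the two leading terms gives $\inf_t(U+\sigma^2H)=\tau(1+o(1))$, as claimed.

*Large $\sigma$.* If $c>1$, the atom of $\nu$ at zero gives $V(h_t)\ge\sigma^2(1-1/c)$, while $E(h_t)\le\int x^{-1}d\eta<\infty$. Hence $\Phi_{\rm GF}=O(\sigma^{-2})$. ∎
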